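# How Many Linear Filters Does a Nonlinear System Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of linear filters followed by a memoryless nonlinearity can approximate a large class of nonlinear systems. We determine the order of growth of the number of filters that a *given* system requires when the filters and the nonlinearity may be chosen freely. The systems are real analytic, with one amplitude-bounded input and a $d$-dimensional state, and errors are uniform over the inputs. For a contracting discrete-time system, either $d$ filters give an exact representation or the number needed for error $\epsilon$ is of order $\log(1/\epsilon)$. In the second case no filter bank saves more than a constant factor over a delay line. For a continuous-time system (with bounded trajectories on a finite interval, or contracting on a half-line), either $d$ linear functionals give an exact representation or the least error with $q$ of them is of exact order $q^{-s}$, where $s\in\{0,2,\dots,2d\}$. A positive $s$ is determined by Lie brackets, and the rate is attained by the powers of one function that does not depend on the system. On the half-line, gamma and Laguerre filters with a fixed pole attain only the order $q^{-s/2}$.

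## 1. Introduction

A standard model for a nonlinear system places all of the dynamics in a bank of linear filters and all of the nonlinearity in a memoryless output section. Boyd and Chua [4] and Sandberg [17] proved that such models, which go back to Wiener, approximate wide classes of systems whose memory fades. A recent state-space treatment is [1]. Sandberg and Xu [18] showed that the filters can be drawn from any "basic set," and they constructed basic sets from a single function. They also remarked that suitable filters can reach a given accuracy with far fewer dynamical elements than a delay line, and they pointed to the response of a control system as a functional that one would like to approximate from finitely many linear functionals.

These remarks suggest a question. For one fixed system, how few filters suffice if we may use the best ones?

The quantitative results that we know address other questions. For contracting discrete-time systems, Miller and Hardt [14] and Hanson and Raginsky [10] show that $O(\log(1/\epsilon))$ delays suffice. The lower bounds of [13] and [15] concern whole classes of maps, so they do not say that any particular finite-dimensional system is hard. The high-order schemes of [9] use iterated integrals of the input, which are nonlinear in it. The closest lower bounds are stochastic: Clark and Cameron [5] treat samples of a Brownian input, and Dickinson [8] treats the approximation of its second iterated integral from Gaussian linear data.

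Here we answer the question, up to constant factors, for single-input analytic systems that satisfy the contraction or boundedness conditions given below. In discrete time the delay line has the optimal order unless the system is exactly representable. In continuous time the only possibilities are exact representation and the rates $1,q^{-2},\dots,q^{-2d}$. We also compare two ways of generating the filters from a single function. One is optimal for every system with a positive exponent, while the fixed-pole gamma filters need the square of the optimal number. Proofs are collected in the Appendix.

## 2. Discrete-time systems

### 2.1. Preliminaries

Throughout, $r>0$ is fixed and $\mathbb Z_+=\{0,1,\dots\}$. The letters $c$ and $C$ denote positive constants that may depend on the system and on $r$. We write $a_q\asymp b_q$ if $cb_q\le a_q\le Cb_q$ for all $q\ge1$.

Let $U$ be the set of sequences $u:\mathbb Z_+\to[-r,r]$. Let $D\subset\mathbb R^d$ be compact and convex with $0\in D$. Suppose that $f$ is real analytic near $D\times[-r,r]$ and maps this set into $D$, that $\eta$ is real analytic and scalar valued near $D$, and that $f(0,0)=0$ and $\eta(0)=0$. Assume that, for some $\lambda\in(0,1)$,
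$$\|f_x(x,a)\|\le\lambda,\qquad x\in D,\ |a|\le r. \tag{1}$$
The norm is Euclidean; a linear change of coordinates covers any other inner product. Define $G$ on $U$ by
$$x(n)=f(x(n-1),u(n)),\qquad x(-1)=0,\qquad (Gu)(n)=\eta(x(n)).$$
This map is causal and time invariant, and has approximately finite memory. See [10] for feedback systems that meet (1).

Let $E_p$ be the infimum of
$$\sup_{u\in U,\ n\in\mathbb Z_+}\big|(Gu)(n)-F\big((h_1*u)(n),\dots,(h_p*u)(n)\big)\big| \tag{2}$$
over all $h_1,\dots,h_p\in l_1(\mathbb Z_+)$ and all continuous $F:\mathbb R^p\to\mathbb R$. Every structure of [18] with $p$ filters, from any basic set and with any window, is among the competitors.

### 2.2. Results concerning the number of filters

**Theorem 1.** *Under the hypotheses of Section 2.1, exactly one of the following holds.*

(i) *There are $h_1,\dots,h_d\in l_1(\mathbb Z_+)$ and a continuous $F$ for which (2) is zero.*

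(ii) *There is a $\theta\in(0,1)$ such that $c\theta^p\le E_p\le C\lambda^p$ for all $p\ge1$.*

The upper bound is the known one for the delay line [10], [14]. The new statement is that, if $d$ filters do not represent $G$ exactly, then no finite number do, and every filter bank needs at least a multiple of $\log(1/\epsilon)$ members. The factor saved over a delay line can nevertheless be large.

**Example 1.** Let $0<\lambda_1<\lambda<1$. The system $x(n)=\lambda_1\tanh x(n-1)+u(n)$, with output $x$, falls under (ii). Add to its output that of $z(n)=\lambda z(n-1)+u(n)$. The sum also falls under (ii), and has $E_p\le C\lambda_1^p$. A delay line with $p$ taps has error at least $c\lambda^p$ for large $p$.

## 3. Response functionals of control systems

We now consider
$$\dot x=f(x,u),\qquad R(u)=\eta(x_u(0)),$$
on a time interval $I$ that ends at $0$. The inputs form the set $\mathcal U$ of measurable functions $u:I\to[-r,r]$. It is compact and metrizable in the weak* topology of $L_\infty(I)$. As before, $D\subset\mathbb R^d$ is compact and convex, and $f$ and $\eta$ are real analytic near $D\times[-r,r]$ and $D$. We assume one of the following.

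**(F)** $I=[-T,0]$, the initial state is fixed, and for each $u\in\mathcal U$ the solution $x_u$ exists on $I$ and stays in $D$.

**(S)** $I=(-\infty,0]$, for each $u\in\mathcal U$ there is a solution $x_u:I\to D$, and for some $\gamma>0$
$$z^{\rm tr}f_x(x,a)z\le-\gamma|z|^2,\qquad x\in D,\ |a|\le r,\ z\in\mathbb R^d .$$

Under (S) the solution in $D$ is unique, and $R(u)$ is the present output of a time-invariant system.

For *kernels* $k_1,\dots,k_q\in L_1(I)$ put
$$e(k_1,\dots,k_q)=\inf_F\ \sup_{u\in\mathcal U}\Big|R(u)-F\Big(\int_Ik_1u,\dots,\int_Ik_qu\Big)\Big|,$$
where $F$ is continuous. Let $e_q$ be the infimum of this quantity over all choices of $q$ kernels.

The system is *input affine* if $f(x,a)=f_0(x)+af_1(x)$. In that case, with primes denoting Jacobians and $[a,b]=b'a-a'b$, define
$$b_0=f_1,\qquad b_{j+1}=[f_0,b_j].$$
Let the row vector $\psi_u$ solve $\dot\psi=-\psi f_x(x_u,u)$ with $\psi(0)=\eta'(x_u(0))$. We shall use the functions
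$$(u,t)\mapsto\psi_u(t)\,[b_{l-1},b_l](x_u(t)),\qquad l\ge1, \tag{3}$$
on $\mathcal U\times I$.

**Theorem 2.** *Assume (F) or (S). Then exactly one of the following holds.*

(i) *There are $k_1,\dots,k_d\in L_1(I)$ and a continuous $F$ such that $R(u)=F(\int k_1u,\dots,\int k_du)$ for all $u\in\mathcal U$.*

(ii) *There is an $s\in\{0,2,\dots,2d\}$ such that $e_q\asymp q^{-s}$.*

*If $e_q\to0$, then $R$ is also the response of an input-affine system of the same dimension that satisfies the same hypothesis. For an input-affine system, (i) holds if and only if all the functions (3) vanish identically. Otherwise $s=2l$, where $l$ is the least index for which (3) does not vanish identically.*

For an input-affine system in case (i), the $d$ functionals can be taken to be the components of the final state of the system linearized about its zero-input trajectory. The theorem has the following consequence, which rules out exponential convergence except in this case.

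**Corollary 1.** *Assume (F) or (S). If $\liminf q^{2d}e_q=0$, then $d$ linear functionals represent $R$ exactly.*

The brackets in (3) are classical. They define the order of a singular arc in optimal control, where the parity argument used below is also known [11]. They govern the quadratic obstructions to local controllability studied in [2], and the vanishing of such brackets is the familiar condition for equivalence to a linear system [12]. Theorem 2 shows that they also determine the number of filters.

Next we consider kernels generated from a single function.

**Theorem 3.** *Assume (F) or (S), and suppose that $e_q\asymp q^{-s}$ with $s>0$.*

(i) *For $h(t)=1/(1-t)$, we have $e(h^2,h^3,\dots,h^{q+1})\asymp q^{-s}$. Under (S), also $e(e^{\mu t},e^{2\mu t},\dots,e^{q\mu t})\asymp q^{-s}$ for each fixed $\mu\in(0,\gamma/(2d+1)]$.*

(ii) *Under (S), for each fixed $\mu>0$,*
$$e(e^{\mu t},te^{\mu t},\dots,t^{q-1}e^{\mu t})\asymp q^{-s/2}.$$

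The kernels in (ii) correspond to the gamma filters [7], and they have the same span as the first $q$ Laguerre filters. They are the continuous-time counterparts of Examples 2 and 4 of [18]. With a fixed pole they need on the order of $\epsilon^{-2/s}$ sections, whereas on the order of $\epsilon^{-1/s}$ first-order sections with equally spaced poles suffice. Poles that move with $q$ are not covered by (ii).

**Example 2.** Consider the feedback system
$$\dot x=Ax+b\,\big(u+\sigma(mx)\big),\qquad \eta(x)=mx,$$
where $m$ is a row vector and $\sigma$ is real analytic on $\mathbb R$ and not affine. Assume (F) or (S). If $m(zI-A)^{-1}b$ has relative degree $l$, then $s=2l$. Thus the number of filters needed is of order $\epsilon^{-1/(2l)}$. Condition (S) holds, in suitable coordinates, when $A$ is stable and $\sigma$ is a small multiple of $\tanh$.

**Example 3.** The system $\dot x=-x+u^2$, with output $x$, has $s=0$. Together with Example 2, and after adding decoupled states, this shows that every value of $s$ in Theorem 2 occurs.

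These results also identify a setting in which the saving suggested in [18] is unbounded. Assume (S) with $s>0$, fix a small $\epsilon$, and let the input be held constant over sampling periods of length $\tau$. Each kernel then acts as a discrete-time filter, so $O(\epsilon^{-1/s})$ filters suffice for every $\tau$. A delay line needs at least $c/\tau$ taps as $\tau\to0$.

## Appendix

In each lower bound we find inputs $u$ and $u\pm v$ on which all the linear functionals agree. The error is then at least one quarter of the modulus of the second difference of the response at these three inputs. The upper bounds come from approximating the gradient of the response, as is done in other settings (see, e.g., [20]).

### A.1. Proof of Theorem 1

**Reduction to a functional.** Give $\Omega=[-r,r]^{\mathbb Z_+}$ the product topology, and read $w_k$ as the input applied $k$ steps ago. Let $S$ be the shift, $(Sw)_k=w_{k+1}$. With $f^a=f(\cdot,a)$, put
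$$X(w)=\lim_{k\to\infty}f^{w_0}\circ\cdots\circ f^{w_k}(0),\qquad g=\eta\circ X .$$
Finitely supported sequences are dense in $\Omega$, so (2) equals
$$\sup_{w\in\Omega}|g(w)-F(\langle h_1,w\rangle,\dots,\langle h_p,w\rangle)|.$$

By (1), there is a convex complex neighborhood of $D$ that $f^a$ maps into itself, as a uniform contraction, for all complex $a$ sufficiently near $[-r,r]$. The limit defining $X$ is therefore uniform and bounded for sequences of such $a$. It follows that $X$ and $g$ are analytic along finite-dimensional affine families in $\Omega$. By Cauchy's estimates, their partial derivatives are continuous on $\Omega$, and
$$|\partial_z^4g(w)|\le C_0\qquad\text{for }w\in\Omega,\ \|z\|_\infty\le1 .$$

Let $J_k(w)$ be the Jacobian of $f^{w_0}\circ\cdots\circ f^{w_{k-1}}$ at $X(S^kw)$, and let $\Lambda(w)=\eta'(X(w))$. The chain rule gives
$$J_{k+l}(w)=J_k(w)J_l(S^kw),\qquad \partial_{k+i}g(w)=\Lambda(w)J_k(w)(\partial_iX)(S^kw). \tag{4}$$
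Write $\phi(w)=(\partial_ig(w))_{i\ge0}$. Since $|\partial_ig|\le C\lambda^i$, keeping the first $p$ entries of $w$ shows that $E_p\le C\lambda^p$.

Let $Q_M(w)=(\partial_i\partial_jg(w))_{0\le i,j<M}$. We show that (i) holds if the ranks of these matrices are bounded, and that (ii) holds otherwise. We identify $(-r,r)^M$ with the corresponding sequences supported in $[0,M)$.

**Bounded ranks.** Let $\rho$ be the largest rank. By continuity, it is attained by $Q_k(w^*)$ for some $k$ and some $w^*\in(-r,r)^k$. For $M>k$, the map
$$w\mapsto(\partial_ig(w))_{i<M}$$
on $(-r,r)^M$ has constant rank $\rho$ near $w^*$. Its restriction to $(-r,r)^k$ also has rank $\rho$ at $w^*$. By the rank theorem, every value that the map takes sufficiently near $w^*$ is also taken on $(-r,r)^k$.

Put $A=f_x(0,0)$ and $\pi_0(z)=z^k\det(zI-A)$. We have $\partial_iX(0)=A^i\partial_0X(0)$, so (4) and the Cayley–Hamilton theorem give $\pi_0(S)\phi(w)=0$ on $(-r,r)^k$. Each entry of this identity therefore holds near $w^*$ in every sufficiently large cube. By analyticity and continuity it holds on $\Omega$.

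Let $\pi$ be the monic generator of the ideal of polynomials that annihilate every $\phi(w)$, and let $n$ be its degree. Since $\pi$ divides $\pi_0$, its zeros lie in the open unit disk. Thus $\ker\pi(S)$ has a basis $h_1,\dots,h_n$ in $l_1$. Integrating $\phi$ along segments shows that $g$ is constant on the fibers of $H:w\mapsto(\langle h_j,w\rangle)_{j\le n}$. By compactness and Tietze's theorem, $g=F\circ H$ with $F$ continuous.

It remains to prove that $n\le d$. Write $\pi=z^\nu\pi_1$ with $\pi_1(0)\ne0$. Then $\pi_1(S)\phi(w)$ is supported in $[0,\nu)$. If $\nu\ge1$, its last entry
$$\kappa(w)=(\pi_1(S)\phi(w))_{\nu-1}$$
is not identically zero, by the minimality of $\pi$. Let $(a,w)$ denote the concatenation of a finite string $a$ with $w$. Choose $\bar w$ in some cube $(-r,r)^M$ so that, for every $j<\nu$, there is an $a\in[-r,r]^j$ with $\kappa(a,\bar w)\ne0$. This is possible because a finite product of nonzero analytic functions on a cube is nonzero.

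Suppose that $n>d$. There is a nonzero polynomial $\sigma(z)=\sum_{i\le d}\sigma_iz^i$ with $\sum_i\sigma_i\partial_iX(\bar w)=0$. By (4),
$$(\sigma(S)\phi(a,\bar w))_j=0\qquad\text{for all }j\ge0,\ a\in[-r,r]^j. \tag{5}$$
Fix $j\ge n$. The function $g$, and hence $(\sigma(S)\phi)_j$, is constant in the direction of the coefficient vector of each $z^i\pi$. Those vectors with $i<M-n$, together with the first $n$ unit vectors, span $\mathbb R^M$. So (5) implies that $(\sigma(S)\phi)_j$ vanishes on an open subset of every large cube, and therefore on $\Omega$.

Thus $\pi$ divides $z^n\sigma$, and we may write $\sigma=z^i\sigma_*\pi_1$ with $\sigma_*(0)\ne0$. Since $\deg\sigma<n$, we have $i<\nu$. For $j=\nu-1-i$, equation (5) reads $\sigma_*(0)\kappa(a,\bar w)=0$ for all $a$. This contradicts the choice of $\bar w$, and (i) follows.

**Unbounded ranks.** We first find a periodic input along which products of Jacobians stop losing rank. The use of stable ranks is suggested by the pumping lemmas for rational series [3].

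The numbers $\max_w\operatorname{rank}J_k(w)$ are nonincreasing in $k$, so they equal some $\rho$ for all $k\ge m\ge1$. Choose $M>m$ such that
$$\operatorname{rank}Q_M(w)>2(m+d)$$
for some $w$. This condition and the condition $\operatorname{rank}J_{m+1}(w)=\rho$ each define a nonempty open subset of $\Omega$.

For large $P\ge M$, both subsets meet the set of $P$-periodic sequences with entries in $(-r,r)$. That set is a $P$-dimensional cube on which $S$ permutes the coordinates. By analyticity, each condition holds on a dense open subset of the cube. We may therefore fix a $P$-periodic $w$ with $\|w\|_\infty<r$ such that
$$\operatorname{rank}Q_M(w)>2(m+d),\qquad \operatorname{rank}J_{m+1}(S^iw)=\rho\quad\text{for all }i .$$

Apply Frobenius' inequality
$$\operatorname{rank}B_1B_2B_3\ge\operatorname{rank}B_1B_2+\operatorname{rank}B_2B_3-\operatorname{rank}B_2$$
to $J_{k+1}(w)=J_{k-m}(w)J_m(S^{k-m}w)J_1(S^kw)$. Induction gives $\operatorname{rank}J_k(w)=\rho$ for all $k\ge m$. The ranges of these matrices are nested, so they all equal one space $Y$. Since $J_P(w)J_m(w)=J_{P+m}(w)$, the matrix $\mathcal J=J_P(w)$ maps $Y$ bijectively onto itself.

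A symmetric form that vanishes on a subspace of codimension $n$ has rank at most $2n$. Hence there is a $v$ supported in $[m,M)$, with $\|v\|_\infty=1$, such that
$$(\partial_{S^mv}X)(S^mw)=0,\qquad \partial_v^2g(w)\ne0 .$$
Let $v^j$ be $v$ moved $jP$ places to the right. These vectors have disjoint supports.

By (4), $\partial_{v^j}g$ vanishes at every sequence that agrees with $w$ from position $jP+m$ onward. Consequently
$$\partial_{v^i}\partial_{v^j}g(w)=0\qquad(i<j).$$
Since the first derivative of the state vanishes, the chain rule also gives
$$c_j:=\partial_{v^j}^2g(w)=\Lambda(w)\,\mathcal J^jJ_m(w)\,(\partial^2_{S^mv}X)(S^mw).$$

Now $c_0\ne0$, so $\rho\ge1$. Because $\mathcal J$ is invertible on $Y$, the $c_j$ satisfy a linear recurrence of order $\rho$ that can be run backward. So for some $\theta_0\in(0,1)$,
$$\max_{j\le i<j+\rho}|c_i|\ge|c_0|\theta_0^{\,j},\qquad j\ge0 .$$
Given $p$, put $\beta=|c_0|\theta_0^{2p\rho}$. At least $2p+1$ of the $c_j$ have modulus at least $\beta$, and $p+1$ of these have the same sign.

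Let $h_1,\dots,h_p$ be arbitrary. Some linear combination $z$ of the corresponding $p+1$ vectors $v^j$ has $\|z\|_\infty=1$ and is annihilated by all the $h_i$. One of its coefficients has modulus $1$, so $|\partial_z^2g(w)|\ge\beta$. Enlarge $C_0$, independently of $p$, so that $t=(\beta/2C_0)^{1/2}$ is at most $r-\|w\|_\infty$. Then
$$|g(w+tz)+g(w-tz)-2g(w)|\ge\beta t^2-C_0t^4=\frac{\beta^2}{4C_0}.$$
Thus $E_p\ge\beta^2/(16C_0)$, which proves (ii). Clearly (i) and (ii) exclude each other. □

### A.2. Proof of Theorem 2

**Reduction to input-affine systems.** The sequence $e_q$ is bounded and nonincreasing. If it does not tend to zero, (ii) holds with $s=0$. If it does, $R$ is a uniform limit of weak* continuous functionals, and so is weak* continuous.

In the latter case let $f_0+af_1$ be the affine function of $a$ that agrees with $f$ at $a=\pm r$. Any $u\in\mathcal U$ is a weak* limit of inputs $u_n$ with values $\pm r$. The functions $x_{u_n}$ solve the affine equation and are equi-Lipschitz. A subsequence converges locally uniformly to a solution $x:I\to D$ of the affine equation with input $u$, and $\eta(x(0))=\lim R(u_n)=R(u)$. The inequality in (S) is preserved under convex combinations. So the affine system satisfies the same hypothesis and has the same response.

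From now on the system is input affine. The same compactness argument, together with uniqueness, shows:
$$\text{if }u_n\to u\text{ weak*, then }x_{u_n}\to x_u\text{ and }\psi_{u_n}\to\psi_u\text{ locally uniformly.} \tag{6}$$

**The gradient.** Under (F), put $\gamma=1$. In both cases $|\psi_u(t)|\le Ce^{\gamma t}$. Define $\phi_u=\psi_uf_1(x_u)$.

For $u,u+v\in\mathcal U$, the difference $z=x_{u+v}-x_u$ is uniformly $O(\|v\|_\infty)$, by Gronwall's inequality or by (S). Therefore
$$\frac d{dt}(\psi_uz)=\phi_uv+O(e^{\gamma t}\|v\|_\infty^2).$$
Integration gives $R(u+v)-R(u)=\int\phi_uv+O(\|v\|_\infty^2)$, and so
$$R(u+v)-R(u)=\int_0^1\!\!\int_I\phi_{u+\theta v}\,v\,dt\,d\theta . \tag{7}$$

It follows that, if $V$ is the span of $k_1,\dots,k_q$, then
$$e(k_1,\dots,k_q)\le2r\sup_{u\in\mathcal U}\operatorname{dist}_{L_1}(\phi_u,V). \tag{8}$$
Indeed, with $Hu=(\int k_ju)_{j\le q}$, the right side bounds the oscillation of $R$ on each fiber of $H$. By compactness, the continuous function $F(y)=\min_u\{R(u)+N|y-Hu|\}$ has error at most this bound plus $o(1)$ as $N\to\infty$.

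**The index $s$.** Put
$$\alpha_j(u,t)=\psi_u(t)b_j(x_u(t)),\qquad m_{ij}(u,t)=\psi_u(t)[b_i,b_j](x_u(t)).$$
For any smooth vector field $b$,
$$\frac d{dt}\,\psi_ub(x_u)=\psi_u[f_0,b](x_u)+u\,\psi_u[f_1,b](x_u).$$
In particular $\dot\alpha_j=\alpha_{j+1}+u\,m_{0j}$. Let $s$ be the least positive integer with $m_{0,s-1}\not\equiv0$, and let $s=\infty$ if there is none. When $s$ is finite write $\beta=m_{0,s-1}$. Then
$$\phi_u^{(j)}=\alpha_j\quad(j<s),\qquad \phi_u^{(s)}=\alpha_s+u\beta\quad\text{a.e.}, \tag{9}$$
and in this case
$$|\phi_u^{(j)}(t)|\le Ce^{\gamma t},\qquad j\le s,\ u\in\mathcal U. \tag{10}$$

If $u$ vanishes near $t$, Jacobi's identity gives $\dot m_{ij}=m_{i+1,j}+m_{i,j+1}$ at $t$. Such inputs are weak* dense. By (6), the identity $m_{ij}\equiv0$ therefore implies $m_{i+1,j}\equiv-m_{i,j+1}$. Induction on $i+j$ yields
$$m_{ij}\equiv0\quad(i+j<s-1),\qquad m_{ij}\equiv(-1)^i\beta\quad(i+j=s-1).$$
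If $s=\infty$, all the functions (3) vanish. If $s$ is finite, the relation $m_{s-1,0}=-m_{0,s-1}$ shows that $s$ is even, and $s/2$ is the least $l$ for which (3) is not identically zero.

At a point where $\beta\ne0$, the matrix $(m_{ij})_{0\le i,j<s}$ is triangular with respect to its antidiagonal, and is invertible. But
$$m_{ij}=(\psi_ub_j')\,b_i-(\psi_ub_i')\,b_j$$
expresses it as a difference of two matrices of rank at most $d$. Hence $s\le2d$.

**The case $s=\infty$.** Let $\Phi_\tau$ be the flow of $f_0$. The series $\sum_jb_j(x)\tau^j/j!$ is the Taylor series of $\Phi_\tau'(x)^{-1}f_1(\Phi_\tau(x))$. This function is holomorphic and bounded for small complex $\tau$, uniformly in $x\in D$. So $|b_j|\le C^{j+1}j!$ on $D$, and (9) shows that each $\phi_u$ is real analytic on $I$.

Let $\bar x$ be the zero-input trajectory. Let $\Psi$ be the matrix solution of $\dot\Psi=-\Psi f_0'(\bar x)$ with $\Psi(0)$ the identity. The components $k_1,\dots,k_d$ of $\Psi f_1(\bar x)$ are analytic and integrable on $I$. They are the kernels of the linearized system.

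If $u$ vanishes on an initial segment of $I$, then on that segment $x_u=\bar x$ and $\psi_u=\zeta\Psi$ for a constant row vector $\zeta$. So $\phi_u$ agrees there with a linear combination of the $k_j$, and by analyticity it does so on all of $I$. Such inputs are dense, so by (6) every $\phi_u$ lies in the span of the $k_j$. By (7), $R$ is constant on the fibers of $H$. Compactness and Tietze's theorem give (i).

**The upper bound for finite $s$.** Let $h(t)=1/(1-t)$, and define $\Theta$ on $h(I)\subset(0,1]$ by $\phi_u=(\Theta\circ h)\,h'$. Then
$$\Theta^{(j)}\circ h=\Big(\frac1{h'}\frac d{dt}\Big)^j\frac{\phi_u}{h'} . \tag{11}$$
Since $1/h'$ is a polynomial, (10) bounds these functions for $j\le s$, uniformly in $u$.

By Jackson's theorem [6], a function on a bounded interval with bounded weak derivatives through order $s$ is within $Cq^{-s}$ of a polynomial $P$ of degree less than $q$. Here $C$ depends only on the interval, on $s$, and on the bounds. Since $\int_Ih'\le1$, we get
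$$\|\phi_u-(P\circ h)h'\|_1\le Cq^{-s}.$$
Finally $h'=h^2$, so (8) gives $e(h^2,\dots,h^{q+1})\le Cq^{-s}$.

**The lower bound for finite $s$.** By (6), we can fix $u^*$ with $r_0=r-\|u^*\|_\infty>0$, and a nondegenerate compact interval $\Delta$ in the interior of $I$, on which $\beta^*=\beta(u^*,\cdot)$ has no zero.

**Lemma.** *Let $V_n$ be smooth and supported in $\Delta$, and let $v_n=V_n^{(s)}$. Suppose that $\|v_n\|_\infty\le r_0$ and $\|V_n\|_\infty=O(\delta_n^s)$, where $\delta_n\to0$. Then*
$$R(u^*+v_n)+R(u^*-v_n)-2R(u^*)=\int_\Delta\beta^*v_nV_n\,dt+o(\delta_n^s). \tag{12}$$

*Proof.* By (7) and an even number $s$ of integrations by parts, the left side is
$$\int_0^1\!\!\int_\Delta\big(\phi^{(s)}_{u^*+\theta v_n}-\phi^{(s)}_{u^*-\theta v_n}\big)V_n\,dt\,d\theta .$$
The $v_n$ are bounded and tend to zero as distributions, so they tend to zero weak*. By (6) and (9), the expression in parentheses is $2\theta\beta^*v_n+o(1)$, uniformly in $\theta$ and almost everywhere on $\Delta$. This gives (12). □

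For each $q$ take any $q$ kernels. Divide $\Delta$ into $2q$ intervals of length $\delta$, with left endpoints $t_j$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\|\chi^{(s)}\|_\infty\le r_0$, and put
$$V(t)=\delta^s\sum_{j=1}^{2q}a_j\,\chi\Big(\frac{t-t_j}\delta\Big),\qquad v=V^{(s)} .$$
The vectors $a\in[-1,1]^{2q}$ for which the kernels annihilate $v$ form a polytope in a subspace of dimension at least $q$. A vertex of this polytope has at least $q$ coordinates of modulus $1$. (This device is standard in the theory of widths [16].) Choose $a$ to be a vertex.

With $\kappa=\int\chi\chi^{(s)}=(-1)^{s/2}\int(\chi^{(s/2)})^2\ne0$, we have
$$\int\beta^*vV=\delta^{s+1}\sum_ja_j^2\big(\kappa\beta^*(t_j)+o(1)\big),$$
where the $o(1)$ is uniform in $j$. For large $q$ the modulus is at least $c\,q\,\delta^{s+1}$, which is of order $q^{-s}$. The kernels were arbitrary for each $q$, so the lemma gives $\liminf q^se_q>0$. Since $e_q$ is nonincreasing, $e_q\ge cq^{-s}$ for all $q$. This proves (ii), which excludes (i). □

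### A.3. Proof of Theorem 3

By A.2 we may assume that the system is input affine and that $s$ is the index defined there. In particular $s$ is even.

**Part (i).** The first assertion was proved in A.2. For the second, use $h(t)=e^{\mu t}$ in the same argument. By (10), the function (11) is bounded by $Ce^{(\gamma-(j+1)\mu)t}$. This is bounded on $I$ for $j\le s\le2d$.

**Part (ii), upper bound.** Rescale time so that $\mu=1/2$. Put $\varphi(\tau)=\phi_u(-\tau)$ for $\tau\ge0$. The Laguerre functions $\ell_j=L_j(\tau)e^{-\tau/2}$ form an orthonormal basis of $L_2(0,\infty)$ and satisfy [19]
$$\mathcal L\ell_j=(j+\tfrac12)\ell_j,\qquad \mathcal L=-\frac d{d\tau}\,\tau\,\frac d{d\tau}+\frac\tau4,$$
$$\tau\ell_j=-(j+1)\ell_{j+1}+(2j+1)\ell_j-j\ell_{j-1}.$$
By (10), $\mathcal L^{s/2}\varphi$ and $\mathcal L^{s/2}(\tau\varphi)$ are bounded in $L_2$, uniformly in $u$. Integration by parts produces no boundary terms. Hence, for both $\varphi$ and $\tau\varphi$, the Laguerre coefficients with index $j>q/2-1$ have $l_2$ norm at most $Cq^{-s/2}$.

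Let $\Pi$ multiply the $j$th coefficient by $\min\{1,\max\{0,2j/q-1\}\}$. Then $\varphi-\Pi\varphi$ lies in the span of $\ell_0,\dots,\ell_{q-1}$. By the three-term recurrence, the matrix of $\tau\Pi-\Pi\tau$ has nonzero entries only next to the diagonal and only in columns $j>q/2-1$. These entries have modulus at most $2$. Therefore
$$\|\Pi\varphi\|_1\le\|(1+\tau)\Pi\varphi\|_2\le\|\Pi\varphi\|_2+\|\Pi(\tau\varphi)\|_2+\|(\tau\Pi-\Pi\tau)\varphi\|_2\le Cq^{-s/2}.$$
Now apply (8).

**Part (ii), lower bound.** Put $y=\sqrt{-t}$ and $\omega=8\sqrt q$. Let
$$V(t)=\omega^{-s}\chi(y)\sin\omega y,\qquad v=V^{(s)},$$
where $\chi\ne0$ is smooth and $\chi(\sqrt{-t})$ is supported in $\Delta$. Since $d/dt=-(2y)^{-1}d/dy$,
$$v=\operatorname{Im}\big(a_\omega(y)e^{i\omega y}\big),\qquad a_\omega=(-1)^{s/2}(2y)^{-s}\chi+O(1/\omega).$$
Here $a_\omega$ is a polynomial in $1/\omega$ whose coefficients are fixed smooth functions of compact support. Scale $\chi$ so that $\|v\|_\infty\le r_0/2$. Then $|\int\beta^*vV|\ge c\,\omega^{-s}$ for large $q$. By the lemma, the second difference of $R$ at $u^*$ with increment $v$ has modulus at least $cq^{-s/2}$.

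We next correct $v$ so that the kernels annihilate it. Let $\tilde v$ be the odd function on $\mathbb R$ with $\tilde v(y)=v(-y^2)$ for $y>0$. Its Fourier transform is bounded in $L_2$. By integration by parts, the transform is $O(q^{-N})$ on $|\xi|\le\omega/2=4\sqrt q$, for every $N$.

Let $H_j$ be the orthonormal Hermite functions. They are uniformly bounded, they are eigenfunctions of the unitary Fourier transform, and
$$yH_j=\sqrt{j/2}\,H_{j-1}+\sqrt{(j+1)/2}\,H_{j+1}.$$
Iterating this recurrence gives $\|y^{2q}H_j\|_2\le(8q)^q$ for $j<2q$. The $L_2$ norm of such an $H_j$ outside $[-4\sqrt q,4\sqrt q]$ is therefore at most $2^{-q}$. Plancherel's theorem now gives $\langle\tilde v,H_j\rangle=O(q^{-N})$ for every $N$, uniformly in $j<2q$.

It follows that the projection $\tilde w$ of $\tilde v$ on $H_0,\dots,H_{2q-1}$ is odd and satisfies $\|\tilde w\|_\infty=O(q^{-N})$ for every $N$. Put $w(t)=\tilde w(\sqrt{-t})$. For $j<q$,
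$$\int_I(v-w)(-t)^je^{t/2}\,dt=\int_{\mathbb R}(\tilde v-\tilde w)\,y^{2j+1}e^{-y^2/2}\,dy=0 .$$
For large $q$, the inputs $u^*\pm(v-w)$ belong to $\mathcal U$ and give the same data as $u^*$. By (7), $R$ is Lipschitz in the supremum norm, so replacing $v$ by $v-w$ changes the second difference by $O(q^{-N})$. The error is thus at least $cq^{-s/2}$ for large $q$, and by monotonicity for all $q$. □

### A.4. Comments concerning the examples

**Example 1.** For the first system, $\partial_0g=1$ and $\partial_1g(w)=\lambda_1\tanh'(X(Sw))$, which is not constant. The gradients do not lie on one line, so one filter cannot represent the system, and Theorem 1(ii) applies. The sum cannot be exactly representable, since the added term is. One filter for $z$ and $p-1$ taps give error $O(\lambda_1^p)$. Changing all entries beyond the first $p$ from $-r$ to $r$ changes the output by at least $2r\lambda^p/(1-\lambda)-O(\lambda_1^p)$.

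**Example 2.** Put $\kappa=m(-A)^{l-1}b\ne0$. Direct calculation gives
$$b_j=(-A)^jb\quad(j<l),\qquad b_l=(-A)^lb-\kappa\,\sigma'(mx)\,b .$$
So the functions (3) with index less than $l$ vanish, and the one with index $l$ equals
$$-\kappa^2\sigma''(mx_u(t))\,\phi_u(t).$$
By (9), $\phi_u^{(l-1)}(0)=\kappa$. Hence $\phi_u$ is nonzero at points arbitrarily near $0$, and the range of $R$ is a nondegenerate interval. Choose $u$ with $\sigma''(R(u))\ne0$. The displayed function is then nonzero for some $t$ near $0$, so $s=2l$.

**Example 3.** Inputs with values $\pm r$ can converge weak* to zero, while their responses all equal the same positive number and $R(0)=0$. So $R$ is not weak* continuous, and $e_q$ does not tend to zero.

**Sampled inputs.** Since $s>0$, the functional $R$ is weak* continuous and not constant. For all small $\tau$ there are therefore two sampled inputs whose responses differ by at least a fixed positive amount. By (7), altering one of them to agree with the other on $p$ sampling periods changes its response by at most $Cp\tau$. A delay line with small error must then have $p\ge c/\tau$.
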